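# Residual-Dependent Error Bounds for the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method builds a rank-$k$ approximation of an $n\times n$ positive semidefinite matrix $G$ from $l\ge k$ of its columns. For uniform sampling without replacement, Kumar, Mohri and Talwalkar showed that its Frobenius error exceeds the optimal error $F$ by $O(nd\,(k/l)^{1/4})$ in expectation, where $d$ is the largest diagonal entry of $G$. We prove that, with probability at least $1-\delta$, the same algorithm has error at most

$$(1+\epsilon)F+O\!\left(\frac{nd\,(\sqrt k+\log(1/\delta))}{\epsilon\, l}\right)\qquad\text{for all }\epsilon\in(0,1].$$

No eigengap or coherence assumption is needed. This follows from a finer bound in terms of the eigenvalues just below the cutoff $k$. For $l\le n/2$ and $\delta\le e^{-8}$, the finer bound, capped at the trivial value $nd$, is worst-case optimal up to an absolute constant, jointly in the rank, the sample size, the confidence and the size of those eigenvalues.

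## 1 Introduction

Kernel methods, spectral clustering and manifold learning all work with a symmetric positive semidefinite (SPSD) matrix that has one row for each data point. On large datasets this matrix is too big to decompose, and a low-rank approximation is used in its place. The Nyström method (Williams and Seeger, 2000) computes such an approximation from a few columns, which are usually drawn uniformly without replacement.

Kumar et al. (2009) analyzed this sampling scheme, building on Drineas and Mahoney (2005). Let $G_k$ be the best rank-$k$ approximation of $G\in\mathbb R^{n\times n}$, let $\tilde G_k$ be the rank-$k$ Nyström approximation from $l$ columns, and let $d=\max_iG_{ii}$. Their main theorem implies that the *excess error*

$$\mathcal E=\|G-\tilde G_k\|_F-\|G-G_k\|_F$$

has expectation at most $nd\,(64k/l)^{1/4}$. This bound does not improve when $G$ is close to a matrix of rank $k$, which is the case the method is designed for.

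This paper determines how the worst-case excess error depends on the residual $G-G_k$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $G$, and put $F_*=(\sigma_{k+1}^2+\dots+\sigma_{2k}^2)^{1/2}$ and $t=\log(1/\delta)$. For all $1\le k\le l<n$ we show that, with probability at least $1-\delta$,

$$\mathcal E=O\!\left(\sqrt{\frac{nd}{l}\big(\sqrt k\,F_*+t\,\sigma_{k+1}\big)}+\frac{nd}{l}\big(\sqrt k+t\big)\right).\tag{1}$$

For $l\le n/2$ and $t\ge8$ we prove a matching worst-case lower bound, up to the trivial cap $\mathcal E\le nd$.

Bound (1) has two consequences. The first is the guarantee in the abstract: at the price of a factor $1+\epsilon$ on the optimal error, the additive term decays as $1/l$, with no logarithm of $n$, $l$ or $k$. The second is that $\mathcal E\le\epsilon nd$ holds with probability $1-\delta$ once $l\ge k$ is at least a constant times

$$\frac1{\epsilon^2}+\frac{\log(1/\delta)}{k\,\epsilon^2}+\frac{\log(1/\delta)}{\epsilon}.\tag{2}$$

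This order is also necessary when $l\le n/2$ and $\epsilon,\delta$ are below absolute constants. In that range, the condition of Kumar et al. (2009) is of order $k\log(1/\delta)/\epsilon^4$. In (2), by contrast, a larger rank makes high confidence cheaper.

Section 2 fixes notation and Section 3 reviews earlier guarantees. Section 4 proves the upper and lower bounds.

## 2 Preliminaries

We write $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|A\|_{(4)}=(\operatorname{tr}(AA^\top AA^\top))^{1/4}$ is the Schatten 4-norm. For symmetric $A$, $\lambda_j(A)$ is the $j$th largest eigenvalue and $A_+$ is the positive part. For SPSD $A$, $A_k$ is a best rank-$k$ approximation, $A^+$ is the pseudo-inverse, and eigenvalues with index beyond the dimension are zero. All projectors are orthogonal.

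Throughout, $G\in\mathbb R^{n\times n}$ is SPSD, $1\le k\le l<n$, and

$$m=n/l,\qquad F=\|G-G_k\|_F .$$

The quantities $d$, $\sigma_j$, $F_*$ and $\mathcal E$ are as in Section 1. They satisfy

$$\sigma_{k+1}\le F_*\le\min\{F,\sqrt k\,\sigma_{k+1}\},\qquad \sigma_{k+1}\le nd/k.\tag{3}$$

Let $S$ be a uniformly random $l$-element subset of $\{1,\dots,n\}$. Let $C$ consist of the columns of $G$ indexed by $S$, and let $W$ be the corresponding principal submatrix. The rank-$k$ Nyström approximation is

$$\tilde G_k=CW_k^+C^\top .$$

Our results hold however ties are broken in $W_k$.

We use the standard description of $\tilde G_k$ by a projector (Drineas and Mahoney, 2005). Let $X=G^{1/2}$ have columns $x_i$, so that $\|x_i\|^2=G_{ii}$ and $G=\sum_ix_ix_i^\top$. Let $X_S$ consist of the sampled columns of $X$, and put

$$B=m\sum_{i\in S}x_ix_i^\top .$$

Then $C=XX_S$ and $W=X_S^\top X_S$. The singular value decomposition of $X_S$ shows that $P=X_SW_k^+X_S^\top$ is the projector onto $\min\{k,\operatorname{rank}B\}$ leading eigenvectors of $B$. With $Q=I-P$ we get $G-\tilde G_k=XQX$, and hence

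$$\|G-\tilde G_k\|_F=\|QGQ\|_F .\tag{4}$$

In particular, $0\le\mathcal E\le\operatorname{tr}G\le nd$.

## 3 Comparison of Existing Guarantees

### 3.1 Bounds for the Same Approximation

Kumar et al. (2012) add a spectral-norm bound to their earlier analysis and keep the fourth-root rate in Frobenius norm. Mahdavi et al. (2012) obtain excess Frobenius error $O(nd/\sqrt l)$ when $\sigma_k-\sigma_{k+1}$ is of order $nd$. They name power-law spectra as a direction for future work.

The rate $nd/\sqrt l$ does not itself need a gap, since (4) gives

$$\|QGQ\|_F\le\|B-B_k\|_F+\|B-G\|_F\le F+2\|B-G\|_F .$$

We treat this elementary estimate as a baseline. It cannot give (1), because $\|B-G\|_F$ can be of order $nd/\sqrt l$ even when $G$ has rank one.

The projector $P$ performs principal component analysis on the sampled vectors. Localized and relative bounds for the reconstruction error, which here is $\operatorname{tr}(G-\tilde G_k)$, are given under various assumptions by Blanchard et al. (2007), Reiß and Wahl (2020) and Milbradt and Wahl (2020). The sketches of Cohen et al. (2017) also control this trace. Rudi et al. (2013) treat general Schatten norms. Their bound is a constant multiple of a norm of the regularized spectrum, so it does not approach the optimal error as $l$ grows.

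### 3.2 Bounds for Other Approximations

Much of the later literature concerns the untruncated matrix $CW^+C^\top$, whose rank may be as large as $l$. Gittens and Mahoney (2016) bound its error under uniform sampling in terms of coherence. Ridge leverage arguments bound its spectral error by $nd/l$ up to logarithmic factors (Musco and Musco, 2017; Bhattacharjee et al., 2026).

Truncating $CW^+C^\top$ itself gives a different rank-$k$ approximation (Tropp et al., 2017; Wang et al., 2019). Its direct computation takes $O(nl^2)$ operations, against $O(l^3+nlk)$ for $\tilde G_k$. By the spectral bound, its excess Frobenius error is at most $\sqrt k\,nd/l$ up to logarithmic factors. We make no new claim about that approximation. Our results show that $\tilde G_k$ attains the same rate, without logarithms, when $F_*=O(\sqrt k\,nd/l)$. They also quantify its worst-case loss for larger $F_*$.

## 4 Residual-Dependent Nyström Bound

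The excess error depends on $B-G$ only through test matrices that have small inner product with $G$, and the sampling error is small in those directions. We recall a variance-sensitive inequality in Section 4.1 and use it in Section 4.2 to bound the sampling error on such test matrices. Section 4.3 derives the main theorem, and Section 4.4 proves the lower bound. The rescaling step in Section 4.3 is the localization argument of Bartlett et al. (2005).

### 4.1 Concentration Tools

The first tool is Bousquet's form of Talagrand's inequality, transferred to sampling without replacement by Tolstikhin et al. (2014, Theorem 2). We state it after rescaling and one use of the arithmetic–geometric mean inequality.

**Theorem 1.** *Let $1\le h\le n$. Let $\mathcal F$ be a countable class of functions $f:\{1,\dots,n\}\to[-\nu,\nu]$, each with mean zero and variance at most $v/h$ under the uniform distribution. Let $S'$ be a uniformly random $h$-element subset, and let $i_1,\dots,i_h$ be independent uniform indices. For every $t>0$, with probability at least $1-e^{-t}$,*

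$$\sup_{f\in\mathcal F}\sum_{i\in S'}f(i)\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^hf(i_j)+\sqrt{2vt}+\tfrac43\nu t .$$

The second tool combines Lemmas 3.4 and 5.8 of Tropp (2012). If $A^{(1)},\dots,A^{(h)}$ are independent random matrices with $0\preceq A^{(j)}\preceq I$, $H$ is a fixed symmetric matrix and $\zeta\in\mathbb R$, then

$$\mathbb E\operatorname{tr}\exp\Big(H+\zeta\sum_jA^{(j)}\Big)\le\operatorname{tr}\exp\Big(H+(e^\zeta-1)\sum_j\mathbb EA^{(j)}\Big).\tag{5}$$

### 4.2 Localized Bound for Matrix Multiplication

For an SPSD matrix $M$ and $r,s\ge0$, define

$$\mathcal Z_M(r,s)=\big\{Z\succeq0:\ \|Z\|_F\le1,\ \operatorname{tr}Z\le\sqrt k,\ \langle Z,M\rangle\le r,\ \langle Z^2,M\rangle\le s\big\}.$$

**Theorem 2.** *Let $\nu>0$ and let $z_1,\dots,z_n$ be vectors with $\|z_i\|^2\le\nu$. Let $S'$ be a uniformly random $h$-element subset of $\{1,\dots,n\}$, where $1\le h\le n$, and put*

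$$M=\frac hn\sum_{i=1}^nz_iz_i^\top,\qquad\Delta=\sum_{i\in S'}z_iz_i^\top-M .$$

*Fix $r\ge\|M-M_k\|_F$, $s\ge0$ and $t>0$. With probability at least $1-e^{-t}$,*

$$\sup_{Z\in\mathcal Z_M(r,s)}|\langle Z,\Delta\rangle|\le33\Big[\sqrt{\nu(\sqrt k\,r+ts)}+\nu(\sqrt k+t)\Big].$$

*Proof.* Put $u=\nu\sqrt k$. Let $y_1,\dots,y_h$ be independent uniform draws from the list $z_1,\dots,z_n$, and let $D=\sum_jy_jy_j^\top-M$. The main step is to show that

$$\mathbb E\sup_{Z\in\mathcal Z_M(r,s)}|\langle Z,D\rangle|\le16\sqrt{ur}\qquad\text{when }r\ge u.\tag{6}$$

Assume $r\ge u$ and set $\tau=r/\sqrt k\ge\nu$. Then

$$\sum_j\min\{\lambda_j(M),\tau\}^2\le k\tau^2+\|M-M_k\|_F^2\le2r^2 .\tag{7}$$

Let $P_1,P_2,P_3$ be the spectral projectors of $M$ for the intervals $(\tau,\infty)$, $(\nu,\tau]$ and $[0,\nu]$. Put $V=P_2+P_3$ and $V'=\frac12P_2+P_3$. Then

$$D=P_1DP_1+(R+R^\top)+P_3DP_3,\qquad R=P_1DV+P_2DV' .$$

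We bound the three parts in turn, and then apply Theorem 1. Below, $Z$ ranges over $\mathcal Z_M(r,s)$. We have $\|Z^{1/2}\|_{(4)}\le1$, $\|Z^{1/2}\|_F\le k^{1/4}$ and $\|Z^{1/2}M^{1/2}\|_F\le\sqrt r$. Hölder's inequality with exponents $2,4,4$ therefore gives, for every matrix $A$,

$$|\langle Z,A\rangle|\le k^{1/4}\|A\|_{(4)},\qquad|\langle Z,M^{1/2}A\rangle|\le\sqrt r\,\|A\|_{(4)} .\tag{8}$$

**Bound on the Large Eigenvalues**

By (7), $P_1$ has rank at most $2k$. Let $\zeta=\sqrt{u/r}\le1$, and define on the range of $P_1$

$$T^\pm=\nu^{-1}P_1(\pm\zeta D-\zeta^2M)P_1 .$$

Apply (5) to the matrices $\nu^{-1}P_1y_jy_j^\top P_1$. Since $e^{\pm\zeta}-1\mp\zeta\le\zeta^2$, we get $\mathbb E\operatorname{tr}\exp(T^\pm)\le2k$. Since $\max\{x,0\}^2\le e^x$, it follows that $\mathbb E\|(T^\pm)_+\|_F^2\le2k$.

Now $P_1MP_1\preceq M$, so

$$|\langle Z,P_1DP_1\rangle|\le\zeta r+\frac\nu\zeta\max_\pm\|(T^\pm)_+\|_F .$$

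The maximum has expectation at most $2\sqrt k$. Thus

$$\mathbb E\sup_Z|\langle Z,P_1DP_1\rangle|\le\zeta r+2u/\zeta=3\sqrt{ur}.\tag{9}$$

**Bound on the Mixed Terms**

Let $U=\sqrt\tau\,(M^+)^{1/2}P_1+P_2$ and $Y=UDV$. The matrices $U$, $V$ and $V'$ are contractions, and

$$R=\tau^{-1/2}M^{1/2}P_1Y+P_2YV' .$$

Since $\sqrt{r/\tau}=k^{1/4}$, (8) gives $|\langle Z,R+R^\top\rangle|\le4k^{1/4}\|Y\|_{(4)}$.

Write $Y=\sum_jY_j$ with $Y_j=U(y_jy_j^\top-M/h)V$. These matrices are independent and centered. We expand the fourth moment, as in the simplest case of the noncommutative Rosenthal inequality. In $\mathbb E\operatorname{tr}(YY^\top YY^\top)$, every term in which some index occurs exactly once vanishes. The crossing terms satisfy

$$\operatorname{tr}(Y_iY_j^\top Y_iY_j^\top)\le\|Y_iY_j^\top\|_F^2=\operatorname{tr}(Y_i^\top Y_iY_j^\top Y_j).$$

Therefore

$$\mathbb E\|Y\|_{(4)}^4\le h\,\mathbb E\|Y_1\|_{(4)}^4+\|h\,\mathbb EY_1Y_1^\top\|_F^2+2\|h\,\mathbb EY_1^\top Y_1\|_F^2 .\tag{10}$$

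Dropping the centering gives $h\,\mathbb EY_1Y_1^\top\preceq\nu\,UMU$ and $h\,\mathbb EY_1^\top Y_1\preceq\nu\,VMV$. By (7), both $UMU=\tau P_1+MP_2$ and $VMV$ have squared Frobenius norm at most $2r^2$. So the last two terms of (10) total at most $6\nu^2r^2$.

For the first term, the triangle inequality and Jensen's inequality give

$$h\,\mathbb E\|Y_1\|_{(4)}^4\le16h\,\mathbb E\big[\|Uy_1\|^4\|Vy_1\|^4\big]\le16\nu^3\operatorname{tr}(UMU)\le16\nu^2\|UMU\|_F^2\le32\nu^2r^2 .$$

The third inequality holds because every nonzero eigenvalue of $UMU$ is at least $\nu$. Hence

$$\mathbb E\sup_Z|\langle Z,R+R^\top\rangle|\le4k^{1/4}(38\nu^2r^2)^{1/4}\le10\sqrt{ur}.\tag{11}$$

**Bound on the Small Eigenvalues**

Let $L=MP_3$ and $w_j=P_3y_j$. The preceding calculation would introduce $\operatorname{tr}L$, which (7) does not control. We avoid it by passing to the $h\times h$ Gram matrix $K=(w_i^\top w_j)_{i,j}$ and removing its diagonal.

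Let $O$ be the off-diagonal part of $K$. Then $K\preceq\nu I+O$, and $K$ has the same nonzero eigenvalues as $\sum_jw_jw_j^\top$. By Weyl's inequality,

$$\Big\|\Big(\sum_jw_jw_j^\top-\nu I\Big)_+\Big\|_{(4)}\le\|O\|_{(4)} .$$

By (8), $\langle Z,\sum_jw_jw_j^\top\rangle$ lies in $[0,\,u+k^{1/4}\|O\|_{(4)}]$. Also $\langle Z,L\rangle$ lies in $[0,u]$. Consequently

$$|\langle Z,P_3DP_3\rangle|\le u+k^{1/4}\|O\|_{(4)} .$$

The trace of $O^4$ is a sum over closed walks of length four whose consecutive indices differ. Put $\Sigma=\mathbb Ew_1w_1^\top=L/h$. There are three kinds of walks.

- At most $h^4$ walks have four distinct indices. Each has expectation $\operatorname{tr}\Sigma^4$.
- At most $2h^3$ walks have three. Each has expectation $\mathbb E(w_1^\top\Sigma w_1)^2\le\nu\operatorname{tr}\Sigma^3$.
- At most $h^2$ walks have two. Each has expectation $\mathbb E(w_1^\top w_2)^4\le\nu^2\operatorname{tr}\Sigma^2$.

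Using $L\preceq\nu I$ and (7),

$$\mathbb E\|O\|_{(4)}^4\le\operatorname{tr}L^4+2\nu\operatorname{tr}L^3+\nu^2\operatorname{tr}L^2\le8\nu^2r^2 .$$

Since $u\le r$, we obtain

$$\mathbb E\sup_Z|\langle Z,P_3DP_3\rangle|\le u+8^{1/4}\sqrt{ur}\le3\sqrt{ur}.\tag{12}$$

Adding (9), (11) and (12) proves (6).

**Tail Bound**

The class $\mathcal Z_M(r,s)$ grows with $r$. For general $r\ge\|M-M_k\|_F$ we apply (6) with $\max\{r,u\}$, which bounds the expectation by $16(\sqrt{ur}+u)$.

Now apply Theorem 1 to the functions $i\mapsto\pm(z_i^\top Zz_i-\langle Z,M\rangle/h)$, with $Z$ in a countable dense subset of $\mathcal Z_M(r,s)$. They are centered, and they are bounded by $\nu$ because $0\le z_i^\top Zz_i\le\nu$. We may take $v=\nu s$, since

$$h\,\mathbb E(y_1^\top Zy_1)^2\le\nu h\,\mathbb E\|Zy_1\|^2=\nu\langle Z^2,M\rangle\le\nu s .$$

The resulting bound is $32\sqrt{ur}+32u+\sqrt{2\nu st}+\frac43\nu t$. The theorem follows by the Cauchy–Schwarz inequality, as $32^2+2<33^2$. ∎

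### 4.3 Bound for the Excess Error

We can now state the main result. The factor $\kappa$ records the gain from sampling without replacement when $l>n/2$.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $G\in\mathbb R^{n\times n}$ be SPSD, let $1\le k\le l<n$, and let $\tilde G_k$ be formed from $l$ columns sampled uniformly without replacement. Put $m=n/l$ and $\kappa=\min\{1,(n-l)/l\}$. For every $\delta\in(0,1)$ and $t=\log(1/\delta)$, with probability at least $1-\delta$,*

$$\|G-\tilde G_k\|_F\le\|G-G_k\|_F+c_0\Big[\sqrt{\kappa md\,\big(\sqrt k\,F_*+t\,\sigma_{k+1}\big)}+md\,(\sqrt k+t)\Big].\tag{13}$$

*Moreover, for every threshold $\theta\ge0$,*

$$\mathbb E[\mathcal E]\le2c_0\Big[\sqrt{\kappa m\theta\sqrt k\,F_*}+m\theta\sqrt k\Big]+\Big(8m\,\frac{n-l}{n-1}\sum_{i:\,G_{ii}>\theta}G_{ii}^2\Big)^{1/2}.\tag{14}$$

The last term of (14) vanishes for $\theta=d$. Smaller thresholds help when a few diagonal entries are much larger than the rest. The next two corollaries are simpler to use.

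**Corollary 1.** *In the setting of Theorem 3, there is an absolute constant $c_1$ such that, with probability at least $1-\delta$, for all $\epsilon\in(0,1]$,*

$$\|G-\tilde G_k\|_F\le(1+\epsilon)\|G-G_k\|_F+c_1\frac{nd\,(\sqrt k+\log(1/\delta))}{\epsilon\,l}.$$

**Corollary 2.** *In the setting of Theorem 3, let $\epsilon\in(0,1]$. There is an absolute constant $c_2$ such that, if $l$ is at least $c_2$ times the quantity (2), then $\mathcal E\le\epsilon nd$ with probability at least $1-\delta$.*

*Proof of the theorem and corollaries.* Lemmas 1 and 2 below are deterministic. For each sample they provide a number $\gamma\ge0$ and matrices $Z_1,Z_2\in\mathcal Z_G(F+\gamma,\sigma_{k+1}+\gamma)$ such that

$$\mathcal E\le\gamma,\qquad F\,\mathcal E\le\gamma(F_*+\gamma),\qquad\gamma\le\langle Z_1-Z_2,\,G-B\rangle .\tag{15}$$

Fix $\theta\ge0$ and $t>0$. Put $\nu=m\theta$, $J=\{i:G_{ii}>\theta\}$, and

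$$\Delta_J=m\sum_{i\in S\cap J}x_ix_i^\top-\sum_{i\in J}x_ix_i^\top .$$

We claim that, with probability at least $1-e^{-t}$,

$$\mathcal E\le f(t)+\sqrt8\,\|\Delta_J\|_F,\qquad f(t)=c_0\Big[\sqrt{\kappa\nu(\sqrt kF_*+t\sigma_{k+1})}+\nu(\sqrt k+t)\Big].\tag{16}$$

Since $\langle Z_1,Z_2\rangle\ge0$, we have $\|Z_1-Z_2\|_F\le\sqrt2$. If $\theta=0$, then $B-G=\Delta_J$ and (16) follows from (15). So assume $\theta>0$.

Let $z_i=\sqrt m\,x_i$ for $i\notin J$, and $z_i=0$ for $i\in J$. Let $S'=S$ if $l\le n/2$, and let $S'$ be the complement of $S$ otherwise. Then $h=|S'|=\kappa l$, and in the notation of Theorem 2,

$$M\preceq\kappa G,\qquad\|M-M_k\|_F\le\kappa F,\qquad B-G=\pm\Delta+\Delta_J .$$

Let $c=20000$, and define

$$a_1=\sqrt{\kappa\nu\sqrt k\,F},\qquad a_2=\sqrt{\kappa\nu t\sigma_{k+1}}+\nu(\sqrt k+t),\qquad\Gamma=c\,(a_1+a_2).$$

Apply Theorem 2 with $r=\kappa(F+\Gamma)$ and $s=\kappa(\sigma_{k+1}+\Gamma)$. With probability at least $1-e^{-t}$,

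$$\sup_{Z\in\mathcal Z_M(r,s)}|\langle Z,\Delta\rangle|\le33\big(a_1+a_2+\sqrt{a_2\Gamma}\big)\le33\big(c^{-1}+c^{-1/2}\big)\Gamma\le\Gamma/4 .\tag{17}$$

On this event there are three cases.

*Case 1: $\gamma>\Gamma$.* The matrices $(\Gamma/\gamma)Z_i$ belong to $\mathcal Z_G(F+\Gamma,\sigma_{k+1}+\Gamma)\subseteq\mathcal Z_M(r,s)$. By (17), $|\langle Z_i,\Delta\rangle|\le\gamma/4$ for $i=1,2$. Then (15) gives $\gamma\le\gamma/2+\sqrt2\|\Delta_J\|_F$, so $\mathcal E\le\gamma\le\sqrt8\|\Delta_J\|_F$.

*Case 2: $\gamma\le\Gamma$ and $a_1\le a_2$.* Here $\mathcal E\le\Gamma\le2ca_2$.

*Case 3: $\gamma\le\Gamma$ and $a_1>a_2$.* Here $F>0$ and $\gamma\le2ca_1$. The second inequality of (15) and $F_*\le F$ give

$$\mathcal E\le\frac{2ca_1F_*+4c^2a_1^2}{F}\le2c\sqrt{\kappa\nu\sqrt k\,F_*}+4c^2\nu\sqrt k .$$

This proves (16) with $c_0=4c^2$. Taking $\theta=d$ makes $J$ empty and gives (13).

The function $f$ is nondecreasing and concave. Integrating (16) over $t$ gives

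$$\mathbb E\big[\mathcal E-\sqrt8\|\Delta_J\|_F\big]\le\int_0^\infty f(t)e^{-t}\,dt\le f(1).$$

By (3), $f(1)$ is at most the first term of (14). The variance formula for sampling without replacement, applied entrywise, gives

$$\mathbb E\|\Delta_J\|_F^2\le m\,\frac{n-l}{n-1}\sum_{i\in J}G_{ii}^2 .$$

This proves (14).

For Corollary 1, (3) bounds the square root in (13) by $\sqrt{md(\sqrt k+t)F}$, and

$$c_0\sqrt{md(\sqrt k+t)F}\le\epsilon F+\frac{c_0^2\,md(\sqrt k+t)}{4\epsilon}.$$

For Corollary 2, (3), (13) and $k\le l$ give

$$\mathcal E\le2c_0\,nd\Big[\sqrt{\frac{1+t/k}{l}}+\frac tl\Big],$$

which is at most $\epsilon nd$ when $c_2$ is large enough. ∎

It remains to prove (15). Put $\mu_j=\lambda_j(QGQ)$ and $g_j=\mu_j-\sigma_{k+j}$ for $1\le j\le n$. Since $P$ has rank at most $k$, Cauchy interlacing gives $g_j\ge0$. Define

$$\gamma=\max\Big\{\sum_{j=1}^n\omega_jg_j:\ \omega_1\ge\dots\ge\omega_n\ge0,\ \sum_{j=1}^k\omega_j^2\le1\Big\}.\tag{18}$$

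Only the first $k$ weights enter the normalization.

**Lemma 1.** *For every sample, $\mathcal E\le\gamma$, $F\,\mathcal E\le\gamma(F_*+\gamma)$ and $\mu_1\le\sigma_{k+1}+\gamma$.*

*Proof.* The last claim follows by taking $\omega=(1,0,\dots,0)$. Let $\rho=(\mu_1^2+\dots+\mu_k^2)^{1/2}$. If $\rho=0$, then $\mathcal E=0$ and we are done.

Otherwise $\omega=\mu/\rho$ is feasible in (18). By (4), $\|\mu\|=F+\mathcal E$. The Cauchy–Schwarz inequality gives

$$\|\mu\|\,\mathcal E=\|\mu\|^2-\|\mu\|F\le\sum_j\mu_j(\mu_j-\sigma_{k+j})\le\rho\gamma .$$

Since $\rho\le\|\mu\|$, we get $\mathcal E\le\gamma$. Since $F\le\|\mu\|$, we get $F\,\mathcal E\le\rho\gamma$. Finally, the feasible vector $\omega=(\mu_1,\dots,\mu_k,0,\dots,0)/\rho$ shows that

$$\rho=\sum_{j\le k}\omega_j(\sigma_{k+j}+g_j)\le F_*+\gamma .\qquad∎$$

**Lemma 2.** *For every sample, there are $Z_1,Z_2\in\mathcal Z_G(F+\gamma,\sigma_{k+1}+\gamma)$ with $\gamma\le\langle Z_1-Z_2,G-B\rangle$.*

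*Proof.* Let $P_0$ be the projector onto $k$ leading eigenvectors of $G$, and let $Q_0=I-P_0$. Put

$$H_j=g_1+\dots+g_j\quad(j<k),\qquad H_k=g_1+\dots+g_n .$$

For each $j\le k$ we construct projectors $\Pi_j\preceq Q$ and $\Pi_j'\preceq Q_0$, of rank at most $j$, such that

$$H_j\le\langle\Pi_j-\Pi_j',\,G-B\rangle .\tag{19}$$

For $j<k$, let $\Pi_j$ project onto $j$ leading eigenvectors of $QGQ$, and let $\Pi_j'$ project onto $j$ leading eigenvectors of $Q_0BQ_0$. In both cases omit eigenvectors with eigenvalue zero. By Ky Fan's maximum principle,

$$\langle\Pi_j,G\rangle=\sum_{i\le j}\mu_i,\qquad\langle\Pi_j',G\rangle\le\sum_{i\le j}\sigma_{k+i}.$$

We have $\lambda_i(QBQ)=\lambda_{k+i}(B)$, and interlacing gives $\lambda_{k+i}(B)\le\lambda_i(Q_0BQ_0)$. Hence

$$\langle\Pi_j,B\rangle\le\sum_{i\le j}\lambda_{k+i}(B)\le\langle\Pi_j',B\rangle .$$

These two displays imply (19).

For $j=k$, let $\Pi$ project onto the sum of the ranges of $P$ and $P_0$. Set $\Pi_k=\Pi-P$ and $\Pi_k'=\Pi-P_0$. Both have rank at most $k$, and $\Pi_k-\Pi_k'=P_0-P$. Now

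$$H_k=\operatorname{tr}(QGQ)-\operatorname{tr}(Q_0GQ_0)=\langle P_0-P,G\rangle,$$

while $\langle P_0-P,B\rangle\le0$ by Ky Fan's principle. This gives (19) for $j=k$.

Let $\omega$ attain the maximum in (18). Put $\xi_j=\omega_j-\omega_{j+1}$ for $j<k$ and $\xi_k=\omega_k$, and define

$$Z_1=\sum_{j\le k}\xi_j\Pi_j,\qquad Z_2=\sum_{j\le k}\xi_j\Pi_j' .$$

Since $g_i\ge0$ for all $i$ and $\omega_i\le\omega_k$ for $i>k$,

$$\gamma\le\sum_{j\le k}\xi_jH_j\le\langle Z_1-Z_2,G-B\rangle .$$

Each $Z\in\{Z_1,Z_2\}$ is SPSD and satisfies

$$\operatorname{tr}Z\le\sum_{j\le k}j\,\xi_j=\sum_{j\le k}\omega_j\le\sqrt k,\qquad\|Z\|_F^2\le\sum_{i,j\le k}\xi_i\xi_j\min\{i,j\}=\sum_{j\le k}\omega_j^2\le1 .$$

Because $Z_1=QZ_1Q$, Lemma 1 gives $\langle Z_1,G\rangle\le\|QGQ\|_F\le F+\gamma$ and $\langle Z_1^2,G\rangle\le\mu_1\le\sigma_{k+1}+\gamma$. Because $Z_2=Q_0Z_2Q_0$, we have $\langle Z_2,G\rangle\le F$ and $\langle Z_2^2,G\rangle\le\sigma_{k+1}$. ∎

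### 4.4 Analysis and Tightness of the Bound

**Comparison with Earlier Bounds**

Let $\Lambda_1$ be $m$ times the sum of the $l$ largest diagonal entries of $G$, and let $\Lambda_2=(m\sum_iG_{ii}^2)^{1/2}$. With its smallest admissible $\epsilon$, Theorem 3 of Kumar et al. (2009) states that $\mathbb E[\mathcal E]\le(8\sqrt k\,\Lambda_1\Lambda_2)^{1/2}$. The choice $\theta=0$ in (14) gives $\mathbb E[\mathcal E]\le\sqrt8\,\Lambda_2$. The $l$ largest entries carry at least a fraction $1/m$ of $\sum_iG_{ii}^2$, so $\Lambda_2\le\Lambda_1$. Thus (14), optimized over $\theta$, is never weaker than their expectation bound, constants included.

The gain from positive $\theta$ is a gain in rate. Our constant $c_0$ is large, and we have not tried to optimize it. As an example, suppose that $G$ has unit diagonal, that $\sigma_j$ is of order $nj^{-a}$ for a fixed $a>1$, and that $k\le n/2$. Then $F$ is of order $nk^{1/2-a}$. The table shows the order of $l$ at which each bound guarantees expected error $(1+\epsilon)F$.

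| Bound | Columns |
|---|---|
| Kumar et al. (2009) | $k^{4a-1}/\epsilon^4$ |
| An additive bound of order $n/\sqrt l$ | $k^{2a-1}/\epsilon^2$ |
| Inequality (14) with $\theta=1$ | $k^{a}/\epsilon^2$ |

**Lower Bound**

By scaling, it suffices to consider diagonal entries at most $1$. In the next theorem, $\alpha$ and $\phi$ range over all values that (3) allows for $\sigma_{k+1}$ and $F_*$.

**Theorem 4.** *There is an absolute constant $c_3>0$ with the following property. Let $1\le k\le l\le n/2$, $m=n/l$ and $t\ge8$. Let $0\le\alpha\le n/k$ and $\alpha\le\phi\le\sqrt k\,\alpha$. Then there is an SPSD matrix $G\in\mathbb R^{n\times n}$ with*

$$\max_iG_{ii}\le1,\qquad\sigma_{k+1}\le\alpha,\qquad F_*=F\le\phi,$$

*such that, with probability greater than $e^{-t}$,*

$$\mathcal E\ge c_3\min\Big\{n,\ \sqrt{m(\sqrt k\,\phi+t\alpha)}+m(\sqrt k+t)\Big\}.$$

We use block matrices. Given disjoint index sets $I_j$ of a common size $b$ and weights $\pi_j\in(0,1]$, let

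$$G=\sum_j\pi_j\mathbf 1_{I_j}\mathbf 1_{I_j}^\top .$$

With $v_j=\mathbf 1_{I_j}/\sqrt b$ and $N_j=|S\cap I_j|$, we have

$$G=b\sum_j\pi_jv_jv_j^\top,\qquad B=m\sum_j\pi_jN_jv_jv_j^\top .\tag{20}$$

Error arises when the sample misses a block, or when it ranks two blocks in the wrong order. Lemma 3, stated after the proof, handles the second event.

*Proof.* It suffices to attain a constant multiple of each of

$$m\sqrt k,\qquad\min\{n,mt\},\qquad\sqrt{m\sqrt k\,\phi},\qquad\min\{n,\sqrt{mt\alpha}\},$$

with a separate matrix for each. We then use the matrix for the largest of the four.

*First term.* Take $k$ blocks of weight $1$ and size $b=\lfloor m/2\rfloor\ge m/4$. Then $F=0$. Each block is missed with probability at least $1-lb/n\ge1/2$. The number of missed blocks is at most $k$ and has mean at least $k/2$, so it is at least $k/4$ with probability at least $1/3$. A missed block has $Qv_j=v_j$. On this event, $\mathcal E\ge b\sqrt k/2\ge m\sqrt k/8$.

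*Second term.* If $n<4$, then $n<2m$ and the first construction suffices. Otherwise take one block of weight $1$ and size $b=\lfloor\min\{n,mt\}/4\rfloor\ge\min\{n,mt\}/8$. Again $F=0$. The block is missed with probability

$$\prod_{i=0}^{l-1}\Big(1-\frac b{n-i}\Big)\ge\Big(1-\frac{2b}n\Big)^l>e^{-4b/m}\ge e^{-t},$$

and then $\mathcal E=b$.

*Third term.* If $\phi<8m\sqrt k$, the first construction suffices. Otherwise apply Lemma 3 with

$$p=k,\qquad q=1,\qquad b=\lfloor\phi/(2\sqrt k)\rfloor\ge\phi/(4\sqrt k)\ge2m .$$

Since $b\le\alpha/2$, we have $2kb\le n$ and $\sigma_{k+1}\le\alpha$. Also $F\le b\sqrt k\le\phi$. The variable $\Xi$ of the lemma lies in $[0,k]$ and has mean at least $e^{-7}k$. So $\Xi\ge e^{-7}k/2$ with probability at least $e^{-7}/2>e^{-t}$. On this event,

$$\mathcal E\ge\frac{e^{-7}}{1280}\sqrt{kmb}\ge\frac{e^{-7}}{2560}\sqrt{m\sqrt k\,\phi}.$$

*Fourth term.* If $\alpha<mt$, this term is at most the second. Otherwise apply Lemma 3 with

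$$p=1,\qquad q=\lfloor t/8\rfloor\ge t/16,\qquad b=\lfloor\alpha/2\rfloor\ge\alpha/4\ge2qm .$$

Then $(k+1)b\le n$ and $F=\sigma_{k+1}\le\alpha\le\phi$. With probability at least $e^{-7q}>e^{-t}$ we have $\Xi=1$. On this event, $\mathcal E\ge\sqrt{qmb}/640\ge\sqrt{mt\alpha}/5120$.

All four matrices have rank at most $2k$, so $F_*=F$. ∎

**Lemma 3.** *Let $l\le n/2$, and let $p,q,b$ be positive integers with $p\le k$, $(k+p)b\le n$ and $b\ge2qm$. Put $\eta=\sqrt{qm/b}/320$. Let $G$ have $k$ heavy blocks of weight $1$ and $p$ light blocks of weight $1-\eta$, all of size $b$. Then $\sigma_{k+1}=(1-\eta)b$ and $F=(1-\eta)b\sqrt p$. Moreover, there is a random variable $\Xi\in\{0,\dots,p\}$ with*

$$\mathbb E\,\Xi\ge e^{-7q}p,\qquad\mathcal E\ge\frac{\Xi}{640}\sqrt{\frac{qmb}p}.$$

*Proof.* The eigenvalues can be read off from (20). Pair each light block with its own heavy block. Call a pair *inverted* if its sample counts $N$ (heavy) and $N'$ (light) satisfy $(1-\eta)N'>N$. Let $\Xi$ be the number of inverted pairs.

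We first bound $\mathcal E$, working in the $(k+p)$-dimensional span of the $v_j$. If $P$ has rank below $k$, enlarge it within this span to rank $k$. This cannot increase $\|QGQ\|_F$. The range of $P$ now contains every eigenvector of $B$ with eigenvalue above $\lambda_k(B)$, and is orthogonal to every eigenvector with eigenvalue below $\lambda_k(B)$. Since $\operatorname{tr}P=k$,

$$\chi:=\sum_{j\text{ heavy}}v_j^\top Qv_j=\sum_{j\text{ light}}v_j^\top Pv_j .$$

In an inverted pair, either the light eigenvalue of $B$ is above $\lambda_k(B)$ or the heavy one is below it. So the pair contributes a term equal to $1$ to one of these two sums, and $2\chi\ge\Xi$. The matrix $QGQ$ has rank at most $p$ and trace $b((1-\eta)p+\eta\chi)$. Hence

$$\|QGQ\|_F\ge\frac{\operatorname{tr}(QGQ)}{\sqrt p}\ge F+\frac{\eta b\,\Xi}{2\sqrt p},$$

which is the claimed bound on $\mathcal E$.

Now fix one pair and put $\beta=b/m\ge2q$. Match the indices of its two blocks into $b$ couples. Let $N_0$ count the couples with exactly one sampled index, and let $T=N+N'\ge N_0$. Then

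$$\mathbb EN_0=2b\,\frac{l(n-l)}{n(n-1)}\ge\beta,\qquad\mathbb ET=2\beta,\qquad\mathbb ET^2\le4\beta^2+2\beta\le5\beta^2 .$$

The Paley–Zygmund inequality gives $\Pr[N_0\ge\beta/2]\ge1/20$, and Markov's inequality gives $\Pr[T\ge80\beta]\le1/40$. So the event $\{N_0\ge\beta/2,\ T<80\beta\}$ has probability at least $1/40$.

Condition on the number of sampled indices in each couple, and suppose that this event holds. Swapping the two indices of a couple preserves the law of $S$. Thus $N'-N$ is conditionally a sum of $N_0$ independent uniform signs. Split the signs into $q$ groups, each of size at least $\lfloor N_0/q\rfloor\ge\beta/(4q)$.

A sum of $g$ signs has second moment $g$ and fourth moment at most $3g^2$. By Paley–Zygmund and symmetry, it is at least $\sqrt g/2$ with probability at least $3/32$. Therefore, with conditional probability at least $(3/32)^q$,

$$N'-N\ge\tfrac14\sqrt{q\beta}=80\beta\eta>\eta N' .$$

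The pair is thus inverted with probability at least $\frac1{40}(3/32)^q\ge e^{-7q}$. ∎

Theorem 4 also shows that (2) is necessary. Take $\alpha=n/k$, $\phi=n/\sqrt k$ and $t=\log(1/\delta)\ge8$. With probability greater than $\delta$,

$$\mathcal E\ge c_3\,n\min\Big\{1,\ \sqrt{\frac{1+t/k}l}+\frac tl\Big\}.$$

Suppose that $k\le l\le n/2$, that $\epsilon<c_3$, and that the conclusion of Corollary 2 holds for every SPSD matrix. Then $l\ge c_3^2(1+t/k)/\epsilon^2$ and $l\ge c_3t/\epsilon$, so $l$ is at least a constant times (2).

## 5 Conclusion

Under uniform sampling without replacement, the excess Frobenius error of the rank-$k$ Nyström approximation is controlled by the largest diagonal entry and the $k$ eigenvalues just below the cutoff. At fixed confidence, the worst-case rate moves from $nd/\sqrt l$ to $\sqrt k\,nd/l$ as these eigenvalues shrink. For $l\le n/2$ and $\delta\le e^{-8}$, Theorems 3 and 4 and the cap $\mathcal E\le nd$ determine the worst case up to an absolute constant. We have not determined the best constants or the exact order for $l>n/2$.
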